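# A Three-Profile Proof of the Impossibility of Linear Redistribution of VCG Payments for Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $p \ge 2$ heterogeneous objects are assigned to $n>p$ unit-demand agents with arbitrary non-negative valuations. Gujar and Narahari proved that a feasible, individually rational Groves mechanism cannot guarantee to return a positive fraction of the Clarke surplus if its rebates are linear in the other agents' ranked bid vectors. We give a proof that uses three bid profiles, whatever the values of $n$ and $p$. The middle profile is the average of the other two and has zero surplus, while the other two have positive surplus. The proof computes no rebate coefficient and does not need anonymity. In the same setting, we also rule out rebates that are linear in the sorted components of the other bids, a case those authors left open.

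## 1 Introduction

Suppose $p$ different objects are to be given to $n$ agents, each of whom can use at most one. Clarke's mechanism [3] is allocatively efficient and dominant strategy incentive compatible (DSIC), but it collects money that the planner may not want. A *redistribution mechanism* returns part of this surplus through rebates. Each agent's rebate is independent of her own bid, so the mechanism stays in the Groves class [4]. Two requirements are imposed:

1. *Feasibility*: the rebates never add up to more than the surplus.
2. *Individual rationality* (IR): a truthful agent never has negative utility.

The *efficiency* of such a mechanism is the fraction of the surplus that it returns in the worst case. The main theorem of Gujar and Narahari [5, Theorem 2] says that linear rebates have efficiency zero when the objects are heterogeneous. This paper gives a shorter proof of that theorem.

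### 1.1 Relevant Work

Bailey [1] and Cavallo [2] proposed rebates computed from the other agents' bids. For identical objects, Moulin [10] and Guo and Conitzer [8] found worst case optimal rebates, which are linear in the sorted bids. For heterogeneous objects with unit demand, Guo [7] proved that a non-linear rule proposed by Gujar and Narahari is worst case optimal.

The only earlier proof of the impossibility theorem that we know is the one in [5], which reappears in the journal version [6, Theorem 3]. It first characterizes the anonymous DSIC rebates. It then uses feasibility and IR on $p^2+1$ test profiles to show, one coordinate at a time, that the constant term and the first $p$ coefficient vectors vanish. Finally, it evaluates the Clarke payments at a staircase profile with $p$ non-zero bids.

From that proof we retain the idea of applying feasibility at a profile with zero surplus, in which a few active agents are padded with zero bidders. Small markets with two objects also appear in Hartline's note [9], where they show that the Clarke surplus is not monotone in the bids.

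### 1.2 Contributions and Outline

Throughout, $n>p\ge 2$ and bids range over all non-negative vectors.

- We prove the impossibility theorem by a single averaging identity, in place of the elimination of coefficients and the staircase profile. Feasibility alone gives efficiency at most zero, even if each agent has her own coefficients. IR is needed only to exclude negative efficiency.
- Gujar and Narahari [6, end of Section 3] leave open whether the theorem persists for rebates that are linear in the sorted components of the other bids. We show that it does, whether the components are sorted all together or object by object.

Section 2 fixes the model. Section 3 proves the theorem, Section 4 treats sorted components, and Section 5 concludes. Appendix A verifies the one property of the ranking of bids that we use. No result from the literature is assumed.

## 2 Preliminaries and Notation

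**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $b_i\in[0,\infty)^p$ | Bid of agent $i$, with one component per object |
| $b=(b_1,\dots,b_n)$ | Bid profile |
| $W(b)$ | Largest total value of an allocation giving each agent at most one object |
| $W_{-i}(b)$ | The same maximum with agent $i$ absent |
| $t(b)$ | Clarke surplus, the sum of the Clarke payments |
| $r_i(b)$ | Rebate of agent $i$, independent of $b_i$ |
| $R(b)$ | Total rebate, $\sum_i r_i(b)$ |
| $e$ | Efficiency, $\inf_{b:\,t(b)>0} R(b)/t(b)$ |

If agent $i$ obtains value $v_i$ in the chosen optimal allocation, her Clarke payment is $W_{-i}-(W-v_i)$. Summing over the agents gives

$$t=\sum_{i=1}^n W_{-i}-(n-1)W. \tag{1}$$

Feasibility means that $R(b)\le t(b)$ for every $b$.

As usual, IR forces all rebates to be non-negative. An agent whose valuation is the zero vector obtains no value and makes no Clarke payment, so her utility equals her rebate. That rebate would be the same for any other bid of hers.

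### 2.1 Linear Rebate Functions

To define linear rebates, the bids in each profile are first ranked. We allow any ranking rule with the following property.

> **(P)** A bid whose components are all positive is ranked strictly above a zero bid.

The ranking used in [5, 6] has this property (Appendix A).

**Definition 1.** *The rebate function is* linear *if there are constants $c_{i0}\in\mathbb R$ and $c_{i1},\dots,c_{i,n-1}\in\mathbb R^p$ such that*

$$r_i(b)=c_{i0}+\sum_{k=1}^{n-1}\langle c_{ik},y_k\rangle ,$$

*where $y_1,\dots,y_{n-1}$ are the bids of the agents other than $i$, listed from highest rank to lowest.*

The deterministic, anonymous, DSIC linear rebates of [5] are the special case in which the coefficients do not depend on $i$.

## 3 Impossibility of Linear Rebates with Non-Zero Efficiency

Let two agents submit the same bid while everyone else bids zero. The surplus is then the gap between the values of their two favourite objects. This gap has a kink where those values cross, and a linear rebate cannot follow the kink.

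**Theorem 1.** *Let $n>p\ge2$, and let the ranking satisfy (P). Every feasible redistribution mechanism with a linear rebate function has $e\le0$. If it is also individually rational, then $e=0$.*

**Proof:** For $s\in\{-1,0,1\}$, put

$$x^s=(2+s,\;2-s,\;1,\dots,1)\in\mathbb R^p,\qquad b^s=(x^s,x^s,0,\dots,0).$$

At $b^s$, it is optimal to give the first two objects to agents 1 and 2, so $W=4$. Removing either of these agents leaves value $2+|s|$, and removing any other agent leaves value $4$. By (1),

$$t(b^s)=2(2+|s|)+4(n-2)-4(n-1)=2|s|.$$

By (P), the ranked list of other bids is $(x^s,0,\dots,0)$ for agents 1 and 2, and $(x^s,x^s,0,\dots,0)$ for everyone else. Hence every rebate is an affine function of $s$. Together with feasibility at $b^0$, this gives

$$R(b^{1})+R(b^{-1})=2R(b^0)\le 2\,t(b^0)=0 .$$

So at one of $b^1$ and $b^{-1}$, the total rebate is at most $0$ although the surplus is $2$. Thus $e\le0$. Under IR all rebates are non-negative, so $e=0$. ∎

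*Note*: The introduction of [5] also admits the boundary case $n=p\ge2$. There, feasibility and IR force $e=0$ for every redistribution mechanism, linear or not. Let all agents bid a vector with $n-1$ ones and one zero. By (1), the surplus is $n-1>0$. If agent $i$ instead bids zero, the surplus becomes $(n-1)+(n-1)(n-2)-(n-1)^2=0$, so all rebates at the new profile vanish. Since $r_i$ is independent of $b_i$, it vanishes at the original profile too, and this holds for every $i$.

## 4 Rebate Functions Based on Sorted Bid Components

Instead of ranking whole bid vectors, one could sort the $(n-1)p$ numbers submitted by the other agents and take a linear combination of them, as suggested in [6]. If the numbers are sorted into one list, the rebate depends only on their multiset. Alternatively, they can be sorted separately for each object. Neither version achieves positive efficiency.

**Theorem 2.** *Let $n>p\ge2$. Suppose a feasible redistribution mechanism satisfies one of the following conditions.*

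1. *Each $r_i$ is a function, linear or not, of the multiset of the $(n-1)p$ components of the other bids.*
2. *Each $r_i$ is an affine function of the $p$ lists obtained by sorting the other agents' bids for each object.*

*Then $e\le0$. If the mechanism is also individually rational, then $e=0$.*

**Proof:** For condition 1, let $u=(1,0,\dots,0)$ and $w=(0,1,0,\dots,0)$, and consider

$$b=(u,u,0,\dots,0),\qquad b'=(u,w,0,\dots,0).$$

By (1), $t(b)=n-(n-1)=1$ and $t(b')=2+2(n-2)-2(n-1)=0$. Each agent sees the same multiset of other components at $b$ as at $b'$. Hence $R(b)=R(b')\le t(b')=0$, and $e\le 0$.

For condition 2, use the profiles $b^s$ of Theorem 1. The sorted list for object $j$ is $(x^s_j,0,\dots,0)$ for agents 1 and 2, and $(x^s_j,x^s_j,0,\dots,0)$ for everyone else. Every rebate is again affine in $s$, so the same averaging identity gives $e\le0$.

In both cases, IR gives $e\ge0$. ∎

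## 5 Conclusion

With identical objects, the Clarke surplus is linear in the bids once their order is fixed. With two or more heterogeneous objects, it has a kink even along a segment of profiles whose ranking never changes. Three points of that segment suffice to prove the theorem of Gujar and Narahari. Sorting the bid components, all together or object by object, does not remove the impossibility.

## A The Ranking of Gujar and Narahari Satisfies (P)

To compare agents $i$ and $j$, the procedure of [5, Appendix A.2] considers the allocations that give an object to exactly one of them. Such allocations exist because $n>p$. If the best of those serving $i$ is strictly more valuable than all of those serving $j$, then $i$ is ranked strictly above $j$, and symmetrically. Further steps apply only when this comparison is tied.

Suppose every component of $b_i$ is positive and $b_j=0$. In any allocation that serves $j$ but not $i$, handing $j$'s object to $i$ strictly increases the total value. So the first comparison already ranks $i$ strictly above $j$. ∎
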